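\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{Maximizing Functions That Are Submodular Only on Feasible Sets:\\ A Near-Optimal Ratio for General Matroids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A $k$-submodular function is submodular on the independent sets of a partition matroid and undefined elsewhere. We study this situation for arbitrary matroids, without any form of monotonicity: the objective is defined, submodular and nonnegative only on feasible sets. We give a randomized polynomial-time $0.1562$-approximation for every matroid, also in the presence of a fixed number of knapsack constraints. This ratio is within one percent of the best possible, since any constant above $4^{-4/3}\approx 0.1575$ requires exponentially many value queries. For $b$ matroids and a fixed number of knapsacks we obtain $\frac{1}{2e(b+1)}-\eps$, which has the optimal order in $b$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. In place of the multilinear relaxation, which is undefined here, we use a controlled random walk on feasible sets. However the walk is steered, it leaves room for a random sample of the optimum.
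\end{abstract}

\tableofcontents

\section{Introduction}

The following three tasks have objectives with diminishing returns.
1) Give each of several sites at most one of $k$ sensor types, so as to collect the most information. A solution with two types at one site has no value assigned to it.
2) Choose linearly independent vectors to maximize a coverage score plus the log-determinant of their Gram matrix. On dependent sets the objective is $-\infty$.
3) Choose a forest in a graph to maximize edge rewards minus penalties for interfering pairs of edges. The objective can be nonnegative on all forests and very negative on dense subgraphs.

Each objective is well behaved on the independent sets of a matroid and useless outside them. Formally, let $\cF\subseteq 2^E$ be closed under taking subsets. We call $f:\cF\to\R$ \emph{$\cF$-submodular} if
\[
f(A)+f(B)\ge f(A\cup B)+f(A\cap B)\qquad\text{whenever }A\cup B\in\cF .
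\]
An approximation ratio is meaningful as soon as $f\ge0$ on $\cF$. The usual analyses of non-monotone submodular maximization need more. Both the combinatorial line of work~\cite{LMNS,BFNS} and the line based on the multilinear extension~\cite{FNS,CVZ,BF} bound the value of the union of the current solution with an optimal one. That union is normally infeasible.

Work on $k$-submodular functions has had to avoid this union from the start. Huang, Wang and Zhou~\cite{HWZ} identify its absence as a main obstacle to continuous methods. They define a multilinear extension on a product of simplices and analyze it along convex combinations of the current point and the optimum. Their non-monotone results rest on two features of $k$-submodular functions. The domain is a \emph{partition} matroid, so independent sampling, one choice per part, never leaves it. The function is also \emph{pairwise monotone}: the marginal gains of two different labels of an element have a nonnegative sum. They close by asking for a better understanding of the second property.

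We show that a constant ratio survives the removal of both features, for all the constraints considered in~\cite{HWZ}.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|c|c|c|}
\hline
 & $k$-submodular objectives, & \multicolumn{2}{c|}{All $\cF$-submodular objectives}\\
\cline{3-4}
Constraint & constraints on the support & This paper & Upper bound\\
\hline
one matroid & $0.48$~\cite{WWY} & $0.1562$ & $0.1575$\\
one matroid, $O(1)$ knapsacks & $0.2-\eps$~\cite{HWZ} & $0.1562$ & $0.1575$\\
$b$ matroids, $O(1)$ knapsacks & $0.2/b-\eps$~\cite{HWZ} & $\frac1{2e(b+1)}-\eps$ & $O(1/b)$~\cite{LST}\\
\hline
\end{tabular}
\caption{Ratios for non-monotone objectives that are nonnegative on their domain. The second column gives earlier guarantees for a much smaller class, with $k\ge2$. The last upper bound assumes $\mathrm{NP}\not\subseteq\mathrm{BPP}$.}
\end{table}

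\subsection{Our contributions}

For an integer $b\ge1$ and a real $a\in(0,2]$, let
\begin{equation}\label{eq:rho}
\rho_b(a)=\frac1{(1+a)^b}\left(1-\frac{\ln(1+a)}{a}\right),\qquad \beta_b=\max_{0<a\le2}\rho_b(a).
\end{equation}

\begin{theorem}[Informal, see Theorems~\ref{thm:matroid} and~\ref{thm:knapsack}]\label{thm:informal}
Let $\cF$ be the intersection of $b\ge1$ arbitrary matroids and a fixed number of knapsack constraints. Let $f$ be $\cF$-submodular, with extreme values $f_{\min}$ and $f_{\max}$ on $\cF$. For every fixed $\eps>0$, a randomized polynomial-time algorithm that evaluates $f$ only on $\cF$ returns $S\in\cF$ with
\[
\EE f(S)-f_{\min}\ \ge\ (\beta_b-\eps)\,(f_{\max}-f_{\min}).
\]
In particular, it is a $(\beta_b-\eps)$-approximation if $f\ge0$ on $\cF$.
\end{theorem}

We have $\beta_1\ge\rho_1(4/3)>0.15622$ and $\beta_2\ge\rho_2(3/5)>0.0846$. The inequality $\ln(1+a)\le \frac{a(2+a)}{2(1+a)}$ gives $\beta_b\ge\rho_b(1/b)\ge\frac1{2e(b+1)}$.

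The theorem applies to every real-valued submodular function, whatever its sign. The algorithm recovers a fixed fraction of the gap between the worst and the best \emph{feasible} solution, without knowing either. Shifting the function and running a classical algorithm does not give this guarantee. The required shift is the minimum over all subsets, which can be arbitrarily far below $f_{\min}$.

The theorem also covers nonnegative functions on $\{0,\dots,k\}^m$ that are submodular in every orthant, and the knapsack costs may depend on the labels. Ward and \v Zivn\'y~\cite{WZ} studied such functions without constraints, assuming that any $r$ labels of an element have nonnegative total marginal gain. Their ratios are $1/(1+r)$ and, for $r=k$, $1/(1+\sqrt{k/2})$. For general matroids we know of no published constant-factor guarantee under the hypotheses of Theorem~\ref{thm:informal}.

The algorithm for general matroids is our main contribution. To measure how much room it leaves, we include the following bound, proved by the standard hidden-labeling method.

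\begin{theorem}[Informal, see Theorem~\ref{thm:hard}]
Already on partition matroids, any constant ratio above $4^{-4/3}=0.15749\ldots$ for nonnegative $\cF$-submodular functions requires exponentially many value queries.
\end{theorem}

Thus the optimal ratio for one matroid lies in $[0.1562,\,0.1575]$. We do not determine it exactly. For large $b$, Lee, Svensson and Thiery~\cite{LST} show that $b$-dimensional matching has no $(12+\eps)/b$-approximation unless $\mathrm{NP}\subseteq\mathrm{BPP}$. So the order $1/b$ is optimal already for $f(S)=|S|$.

\subsection{Technical overview}

\paragraph{Interpolation on a partition matroid.}
The analysis in~\cite{HWZ} follows a random hybrid. In each part, independently of the others, the hybrid takes the algorithm's element, the optimum's element, or nothing. All hybrids lie in the domain of $f$, so one can differentiate and use diminishing returns.

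\paragraph{Challenges on a general matroid.}
Two things go wrong.
\begin{enumerate}
\item Independent sampling from a point of the matroid polytope usually produces a dependent set. There is then no multilinear relaxation to optimize or to round.
\item Two bases need not admit a pairing under which every hybrid is a base. This property, strong base orderability, already fails for the graphic matroid of $K_4$; see~\cite[Section 42.6c]{Sch}. Hybrids are therefore unavailable in the analysis too.
\end{enumerate}
Local search has a further difficulty. A local optimum $Y$ may span the whole optimum $O$, so that no element of $O$ can be added to it. Making $Y$ smaller does not help if it still spans the valuable part of $O$.

\paragraph{Technical idea: a walk that leaves room for the optimum.}
We keep $Y$ in motion. Each of its elements is deleted at rate $1$. Each element of an independent set of the contraction $\cM/Y$, chosen by the algorithm, is inserted at rate $a$. The choice may change at every step.

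The key fact is Lemma~\ref{lem:shadow}. Whatever the choices are, the walk can be coupled with a set $R\subseteq O$ such that $Y\cup R$ is always independent and $R$ is an exact product sample of $O$, of density $1/(1+a)$. Insertions are handled by exchanges in $\cM/Y$, and deletions by exchanges in $\cM/R$. The two exchange maps need not agree, which is why every matroid is allowed.

On subsets of $Y\cup R$, the function $f$ is nonnegative and submodular in the ordinary sense. We steer the walk by a potential $\Phi$ and prove that, in every state,
\[
(\text{drift of }\Phi)+(\text{expected value of a random subset of }Y)\ \ge\ \Big(1-\frac{\ln(1+a)}a\Big)f(R).
\]
The potential is bounded, so its drift vanishes on average over a long run. Since the inequality holds state by state, the dependence between $R$ and $Y$ never has to be understood.

\paragraph{Comparison with existing approaches.}
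Our potential is a truncated form of the non-oblivious potential of Filmus and Ward~\cite{FW}. A random part of the optimum that stays compatible with the solution appears in the analysis of Residual Random Greedy~\cite{BFNS}. There it only shrinks, whereas our forced deletions replenish it. Tracking a separate exchange map for each matroid is an idea from random-order contention resolution~\cite{AW}. Insert-and-delete walks are familiar from sampling~\cite{ALOV}, and a Poisson process of swaps is used for monotone maximization in~\cite{GKSS}. Our preprocessing for knapsacks follows~\cite{KST}.

\subsection{Other related works}

For submodular functions that are nonnegative on all subsets, a matroid constraint admits a $0.401$-approximation~\cite{BF}. Theorem~\ref{thm:hard} shows that nonnegativity on infeasible sets is essential to such ratios. Functions that take negative values have been studied as a submodular function minus a linear one~\cite{SVW,HFWK}, and through instance-dependent curvature~\cite{CK}. Singh, Guillory and Bilmes~\cite{SGB} observed that writing a two-label objective as a submodular function under a matroid constraint can force negative values. Measuring quality between the worst and the best feasible value is known as differential approximation~\cite{DP}.

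\paragraph{Recent work.}
The ratio for nonnegative DR-submodular maximization under down-closed constraints was raised to $2\sqrt3-3$ in~\cite{AD}, and the optimal threshold is studied in~\cite{Thr}. For non-monotone $k$-submodular functions under a matroid constraint, the ratio $1/3$ of~\cite{HWZ} was improved in~\cite{CCG,Agg,WWY}. Chen~\cite{Chen} showed that the ratio $k/(2k-1)$ of~\cite{ITY} is optimal in the unconstrained monotone case. These algorithms assume either nonnegativity on the whole cube or pairwise monotonicity.

\section{Preliminaries}

Let $E$ be a ground set of size $n\ge1$. We write $Y+u$ and $Y-u$ for adding and removing an element, and $f(u\mid Y)=f(Y+u)-f(Y)$. For $x\in[0,1]$, the random set $Y(x)$ contains each element of $Y$ independently with probability $x$.

\paragraph{The problem.}
We are given matroids $\cM_1,\dots,\cM_b$ on $E$ by independence oracles, where $b\ge1$. We are also given $d\ge0$ nonnegative rational cost vectors $c_\ell$ and budgets $B_\ell$. The family $\cF$ consists of the sets $Y$ that are independent in every $\cM_j$ and satisfy $c_\ell(Y)\le B_\ell$ for every $\ell$.

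\begin{problem}[$\cF$-submodular maximization]
Given a value oracle for an $\cF$-submodular function $f:\cF\to\R$, find a feasible set of large value. We say that an algorithm has \emph{ratio} $\rho$ if its output $S\in\cF$ satisfies $\EE f(S)-f_{\min}\ge\rho\,(f_{\max}-f_{\min})$.
\end{problem}

Our algorithms use only differences and comparisons of values. In the analysis we may therefore subtract $f_{\min}$. \emph{From now on $f$ takes values in $[0,\Delta]$.} The lemmas hold for any such bound $\Delta$, and the theorems take $\Delta=f_{\max}$.

\paragraph{Two special cases.}
An assignment in $\{0,\dots,k\}^m$ is a subset of $E=[m]\times[k]$ with at most one pair for each $i\in[m]$. Given a matroid on $[m]$, replace each element by $k$ parallel copies. The independent sets of the resulting single matroid are the assignments with independent support. A function that is submodular in every orthant, and in particular a $k$-submodular function, is $\cF$-submodular for this matroid.

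The restriction to $\cF$ of a real-valued submodular function on $2^E$ is also $\cF$-submodular. Every instance arises this way: put $f(X)=-3^{|X|}\Delta$ for $X\notin\cF$. Indeed, if $u,v\notin X$ are distinct and $X+u+v\notin\cF$, then
\[
f(X+u)+f(X+v)\ge-6\cdot3^{|X|}\Delta\ge f(X+u+v)+f(X).
\]

\paragraph{Sampling and exchange.}
We need two standard facts. The first is a form of the sampling lemma of~\cite{FMV}.

\begin{lemma}[Sampling]\label{lem:sample}
Let $g\ge0$ be submodular on the subsets of $A$, and let $X\subseteq A$ be random.
\begin{enumerate}
\item If $\Pr[u\in X]=x$ for all $u\in A$, then $\EE g(X)\ge(1-x)g(\emptyset)$.
\item If $\Pr[u\in X]\ge x$ for all $u\in A$, and $A$ maximizes $g$, then $\EE g(X)\ge x\,g(A)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $A=\{u_1,\dots,u_m\}$ and $\gamma_i=g(u_i\mid\{u_1,\dots,u_{i-1}\})$. Submodularity gives $g(X)\ge g(\emptyset)+\sum_{u_i\in X}\gamma_i$. In the second case $\gamma_i\ge g(u_i\mid A-u_i)\ge0$. So in both cases $\EE g(X)\ge(1-x)g(\emptyset)+xg(A)$.
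\end{proof}

\begin{lemma}[Exchange]\label{lem:exchange}
Let $I,J$ be independent in a matroid. There is a map $\pi:J\to I\cup\{\bot\}$ under which each element of $I$ has at most one preimage, and such that for all $u\in J$,
\[
u\notin I-\pi(u)\qquad\text{and}\qquad I-\pi(u)+u\text{ is independent}.
\]
Here $I-\bot=I$.
\end{lemma}

\begin{proof}
Extend $I,J$ to bases $I',J'$. By Brualdi's theorem~\cite{Bru}, there is a bijection $\pi':J'\to I'$, equal to the identity on $I'\cap J'$, such that every $I'-\pi'(u)+u$ is a base. Let $\pi(u)=\pi'(u)$ if $\pi'(u)\in I$, and $\pi(u)=\bot$ otherwise.
\end{proof}

We write $P(\cM)$ for the convex hull of the indicator vectors of the independent sets of $\cM$. Separation over $P(\cM)$ takes polynomial time~\cite{Cun}. Hence so does linear optimization over an intersection of such polytopes and explicit halfspaces.

\section{Results for matroid constraints}

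In this section $d=0$.

\begin{theorem}[Main theorem I]\label{thm:matroid}
Let $\cF$ be the intersection of $b\ge1$ matroids, and let $a\in(0,2]$ and $\eps\in(0,1)$ be rational. Algorithm~\ref{alg:walk} has ratio $\rho_b(a)-2\eps$ for $\cF$-submodular maximization. It runs in polynomial time and makes $O(bn^5/\eps^3)$ value queries, all on feasible sets.
\end{theorem}

Throughout, we use the parameters
\[
p=\frac1{1+a},\qquad \tau=\frac{\ln(1+a)}a\in(0,1),\qquad w(x)=p\,e^{ax}.
\]
They satisfy $w'=aw$, $w(0)=p$, $w(\tau)=1$, $\int_0^\tau w=p$ and $\rho_b(a)=(1-\tau)p^b$.

\subsection{A potential that uses only feasible sets}

\begin{definition}[Potential]
For $Y\in\cF$, let $F_Y(x)=\EE f(Y(x))$ and
\[
\Phi(Y)=\int_0^\tau w(x)\,\frac{F_Y(x)-f(\emptyset)}x\,dx .
\]
Let $U(Y)=\{u\notin Y: Y+u\in\cF\}$, and write $\varphi(u\mid Y)=\Phi(Y+u)-\Phi(Y)$ for $u\in U(Y)$.
\end{definition}

The integral exists because $F_Y-f(\emptyset)$ is a polynomial that vanishes at $0$. The next lemma is proved in Appendix~\ref{app:potential}. It holds for every down-closed family $\cF$.

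\begin{lemma}[Properties of the potential]\label{lem:potential}
For every $Y\in\cF$ the following hold.
\begin{itemize}
\item (Marginals) $\varphi(u\mid Y)=\int_0^\tau w(x)\,\EE f(u\mid Y(x))\,dx$ for all $u\in U(Y)$.
\item (Boundedness) $\Phi(\emptyset)=0$ and $|\Phi(Y)|\le n\Delta$.
\item (Estimation) With $O(n^3/\eps^2)$ feasible queries one can compute estimates $\widehat\varphi(u\mid Y)$ such that
\[
a\,\EE\sum_{u\in U(Y)}|\widehat\varphi(u\mid Y)-\varphi(u\mid Y)|\le\eps\Delta .
\]
\item (Comparison) If $A\cap Y=\emptyset$ and $A\cup Y\in\cF$, then
\begin{equation}\label{eq:compare}
a\sum_{u\in A}\varphi(u\mid Y)-\sum_{y\in Y}\varphi(y\mid Y-y)+F_Y(\tau)\ \ge\ (1-\tau)f(A).
\end{equation}
\end{itemize}
\end{lemma}

\subsection{Our algorithm}

The admissible insertion rates at $Y$ are described by the polytope
\[
Q(Y)=\bigcap_{j=1}^bP(\cM_j/Y)\subseteq[0,1]^{E\setminus Y}.
\]
Every point of $Q(Y)$ is supported on $U(Y)$. For $b=1$, the linear program below is solved by the matroid greedy algorithm.

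\begin{algorithm}[H]
\caption{Controlled walk for $\cF$-submodular maximization}\label{alg:walk}
\DontPrintSemicolon
$Y_0\leftarrow\emptyset$,\quad $h\leftarrow\frac1{(b+1)(1+a)n}$,\quad $T\leftarrow\lceil\frac n{h\eps}\rceil$.\;
\For{$i=0,\dots,T-1$}{
Compute $\widehat\varphi(u\mid Y_i)$ for all $u\in U(Y_i)$.\;
Find $z_i\in Q(Y_i)$ maximizing $\sum_{u\in U(Y_i)} z_{i,u}\,\widehat\varphi(u\mid Y_i)$.\;
Obtain $Y_{i+1}$ from $Y_i$ by exactly one of the following moves: insert $u$, with probability $h\,a\,z_{i,u}$ for each $u\in U(Y_i)$; delete $y$, with probability $h$ for each $y\in Y_i$; or stay idle.\label{line:step}\;
}
Choose $I\in\{0,\dots,T-1\}$ uniformly and \Return $S=Y_I(\tau)$.\;
\end{algorithm}

\medskip
Insertions and deletions have total probability at most $h(1+a)n=1/(b+1)$. So the step is well defined, and every $Y_i$ is feasible. We analyze the algorithm with exact sampling from the one-dimensional distributions involved. Polynomially many bits per sample make the total variation error of the whole run exponentially small.

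\subsection{Proof of Theorem~\ref{thm:matroid}: performance of Algorithm~\ref{alg:walk}}

The proof has two parts. The first concerns only the matroids and holds for any way of steering the walk.

\begin{lemma}[Room for the optimum]\label{lem:shadow}
Let $Y_0=\emptyset$, and let $(Y_i)$ move as in Line~\ref{line:step}, where $z_i\in\bigcap_jP(\cM_j/Y_i)$ is chosen by any adaptive randomized rule. Let $O$ be independent in every $\cM_j$. The walk can be coupled with sets $R_i^j\subseteq O$ so that, for all $i$ and $j$:
\begin{enumerate}
\item $R_i^j$ is disjoint from $Y_i$, and $Y_i\cup R_i^j$ is independent in $\cM_j$;
\item $R_i^j$ has the distribution of $O(p)$;
\item $\Pr[\,o\in R_i^j\text{ for all }j\in K\,]\ge p^{|K|}$ for every $o\in O$ and $K\subseteq[b]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $R_0^1,\dots,R_0^b$ be independent copies of $O(p)$. These sets, and all the auxiliary coins used below, are hidden from the walk, so its law is unchanged.

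Condition on the entire history up to and including the choice of $z=z_i$, and put $Y=Y_i$. The step is idle with probability at least $b/(b+1)$. Use an auxiliary coin to split the idle event into $b$ equally likely portions, one for each matroid. Each portion has probability at least $h(1+a)n$. Now fix $j$ and put $R=R_i^j$. We describe how $R$ responds to each kind of step.

\emph{Insertions.} Write $z=\sum_J\lambda_J\one_J$ as a convex combination of independent sets of $\cM_j/Y$. By Property 1, $R$ is also independent in $\cM_j/Y$. Lemma~\ref{lem:exchange} in this matroid gives maps $\pi_J:J\to R\cup\{\bot\}$. If $u$ is inserted, choose a set $J\ni u$ with probability $\lambda_J/z_u$, and replace $R$ by $R-\pi_J(u)$. Property 1 is preserved. A given $o\in R$ is removed in this way with probability
\[
q_o=ha\sum_J\lambda_J\,|\pi_J^{-1}(o)|\le ha .
\]

\emph{Deletions.} Both $Y$ and $O\setminus R$ are independent in $\cM_j/R$. Lemma~\ref{lem:exchange} in this matroid gives a map $\sigma:O\setminus R\to Y\cup\{\bot\}$. If $y$ is deleted and $y=\sigma(o)$, replace $R$ by $R+o$. There is at most one such $o$, and Property 1 is preserved. Each $o$ with $\sigma(o)\ne\bot$ is added with probability exactly $h$.

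\emph{Idle steps.} Inside the $j$-th portion, choose the following disjoint events. For each $o\in R$, choose an event of probability $ha-q_o$, on which $o$ is removed. For each $o\in O\setminus R$ with $\sigma(o)=\bot$, choose an event of probability $h$, on which $o$ is added. These events fit, because their total probability is at most $h(1+a)n$. Both operations preserve Property 1.

In all remaining cases $R$ is unchanged. This proves Property 1.

Given any history, each $o\in R$ leaves with probability exactly $ha$, and each $o\in O\setminus R$ joins with probability exactly $h$. At most one such change occurs in a step. Thus $(R_i^j)_i$ is a Markov chain on its own. For $o\notin R$, the law $\mu$ of $O(p)$ satisfies $\mu(R+o)/\mu(R)=p/(1-p)=1/a$. This is the detailed balance equation $h\,\mu(R)=ha\,\mu(R+o)$. So $\mu$ is stationary, which proves Property 2.

For Property 3, fix $o$ and let $P_i(K)$ be the probability in question, with $P_i(\emptyset)=1$. If $o$ lies in $R_i^j$ for all $j\in K$, it leaves one of these sets with probability at most $|K|ha$. Suppose instead that it is missing from exactly one of them, $R_i^j$. This event has probability $P_i(K-j)-P_i(K)$. Then $o$ joins the $j$-th set with probability $h$. It does so on a deletion or in the $j$-th idle portion, and in neither case does another set lose an element. Therefore
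\[
P_{i+1}(K)\ge\big(1-|K|h(1+a)\big)P_i(K)+h\sum_{j\in K}P_i(K-j).
\]
The coefficients are nonnegative, and $P_0(K)=p^{|K|}$. Since $(1+a)p=1$, induction on $i$ gives $P_i(K)\ge p^{|K|}$ for all $K$.
\end{proof}

The second part converts room into value. We state it for general polytopes, so that it also serves in Section~\ref{sec:knapsack}.

\begin{lemma}[Analysis of the walk]\label{lem:walk}
Run Algorithm~\ref{alg:walk} on a down-closed family $\cF$, with any nonempty polytopes $Q(Y)\subseteq[0,1]^{E\setminus Y}$ whose points are supported on $U(Y)$. Let $A_0,\dots,A_{T-1}$ be random sets, coupled with the run in any way, such that
\[
A_i\cap Y_i=\emptyset,\qquad A_i\cup Y_i\in\cF,\qquad \one_{A_i}\in Q(Y_i).
\]
Then $\EE f(S)\ge(1-\tau)\min_i\EE f(A_i)-2\eps\Delta$.
\end{lemma}

\begin{proof}
Let
\[
D_i=a\sum_{u}z_{i,u}\,\varphi(u\mid Y_i)-\sum_{y\in Y_i}\varphi(y\mid Y_i-y).
\]
By Line~\ref{line:step}, $\EE[\Phi(Y_{i+1})-\Phi(Y_i)]=h\,\EE D_i$. Boundedness of $\Phi$ gives
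\begin{equation}\label{eq:drift}
\frac1T\sum_{i<T}\EE D_i=\frac{\EE\Phi(Y_T)}{hT}\le\frac{n\Delta}{hT}\le\eps\Delta .
\end{equation}
Let $\eta_i=\sum_{u\in U(Y_i)}|\widehat\varphi(u\mid Y_i)-\varphi(u\mid Y_i)|$. The point $z_i$ is at least as good as $\one_{A_i}$ for the estimated weights, and $\|z_i-\one_{A_i}\|_\infty\le1$. Hence
\[
\sum_uz_{i,u}\,\varphi(u\mid Y_i)\ge\sum_{u\in A_i}\varphi(u\mid Y_i)-\eta_i .
\]
Together with~\eqref{eq:compare}, this shows that on every outcome
\[
F_{Y_i}(\tau)\ge(1-\tau)f(A_i)-D_i-a\eta_i .
\]
Take expectations and average over $i$. The left side becomes $\EE f(S)$. The lemma follows from~\eqref{eq:drift} and $a\,\EE\eta_i\le\eps\Delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:matroid}]
Let $O$ be optimal, so that $f(O)=\Delta$. Apply Lemma~\ref{lem:shadow} and put $A_i=\bigcap_jR_i^j$. By Property 1, these sets meet the conditions of Lemma~\ref{lem:walk}. By Property 3 and Lemma~\ref{lem:sample}(2), $\EE f(A_i)\ge p^b\Delta$. Thus $\EE f(S)\ge((1-\tau)p^b-2\eps)\Delta$. There are $T=O(bn^2/\eps)$ steps, each with $O(n^3/\eps^2)$ queries and one linear program.
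\end{proof}

\begin{remark}[Matchoids]
The ratio $\rho_b(a)-2\eps$ also holds for $m\ge b$ matroids if each element is a coloop in all but at most $b$ of them. This covers matchings in hypergraphs of rank $b$. Run the algorithm with $m$ in place of $b$. For $o\in O$, fix a set $K(o)$ of $b$ indices that includes every matroid in which $o$ is not a coloop. Then take $A_i=\{o\in O: o\in R_i^j\text{ for all }j\in K(o)\}$ in the proof.
\end{remark}

\section{Results for matroid and knapsack constraints}\label{sec:knapsack}

A fixed number of knapsacks costs nothing in the ratio, even though $f$ is now undefined on sets that exceed a budget.

\begin{theorem}[Main theorem II]\label{thm:knapsack}
Let $\cF$ be the intersection of $b\ge1$ matroids and $d\ge1$ knapsack constraints. For rational $a\in(0,2]$ and $\eps\in(0,1/10]$, there is a randomized algorithm with ratio $\rho_b(a)-7\eps$ for $\cF$-submodular maximization. It queries only feasible sets, and its running time is $n^{O(d^2/\eps^4)}$ times a polynomial in the input size and $1/\eps$.
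\end{theorem}

Put $\delta=\eps^3/(4d)$ and $\kappa=(1-2\eps)p$. We first treat \emph{small costs}, meaning that $B_\ell=1$ and $c_\ell(u)\le\delta$ for all $\ell$ and $u$. The walk reserves a share $\kappa$ of each budget for the sample of the optimum. It uses the polytopes
\[
Q'(Y)=\begin{cases}
\{z\in\bigcap_jP(\cM_j/Y):\ \langle c_\ell,z\rangle\le\kappa\text{ for all }\ell\}&\text{if }c_\ell(Y)\le1-\kappa\text{ for all }\ell,\\
\{0\}&\text{otherwise.}
\end{cases}
\]
Since $\delta\le\kappa$, every point of $Q'(Y)$ is supported on $U(Y)$, and the walk remains feasible.

\begin{lemma}[Small costs]\label{lem:small}
On an instance with small costs, Algorithm~\ref{alg:walk} with the polytopes $Q'(Y)$ satisfies $\EE f(S)\ge\rho_b(a)\max_{O\in\cF}f(O)-6\eps\Delta$.
\end{lemma}

\begin{proof}
Let $O$ be optimal and apply Lemma~\ref{lem:shadow}. Draw $O'=O(1-3\eps)$ independently of everything else, and put $C_i=O'\cap\bigcap_jR_i^j$. Lemma~\ref{lem:sample}(2) gives $\EE f(C_i)\ge(1-3\eps)p^bf(O)$. We show that $C_i$ and $Y_i$ rarely exceed their shares of a budget. Fix $\ell$.

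\emph{The cost of $C_i$.} This set is contained in $O'\cap R_i^1$, which is a product sample of $O$ of density $(1-3\eps)p$. The cost of that sample has mean at most $\kappa-\eps p$ and variance at most $\delta p$. By Chebyshev's inequality and $p\ge1/3$,
\[
\Pr[c_\ell(C_i)>\kappa]\le\frac{\delta}{\eps^2p}\le\frac{3\delta}{\eps^2}.
\]

\emph{The cost of $Y_i$.} Let $L_i=c_\ell(Y_i)\le1$ and $\xi_i=L_{i+1}-L_i$. Given the past, including $z_i$,
\[
\EE\xi_i\le h(a\kappa-L_i),\qquad \EE\xi_i^2\le h\delta(a\kappa+L_i)\le2h\delta .
\]
Put $W_i=\big((L_i-a\kappa)_+\big)^2$. The function $x\mapsto(x_+)^2$ has a $2$-Lipschitz derivative, so
\[
W_{i+1}\le W_i+2(L_i-a\kappa)_+\,\xi_i+\xi_i^2 .
\]
Therefore $\EE W_{i+1}\le(1-2h)\EE W_i+2h\delta$. As $W_0=0$, we get $\EE W_i\le\delta$ for all $i$. Since $1-\kappa-a\kappa=2\eps$, Markov's inequality gives
\[
\Pr[L_i>1-\kappa]\le\frac\delta{4\eps^2}.
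\]

By a union bound, with probability at least $1-4d\delta/\eps^2=1-\eps$ we have $c_\ell(C_i)\le\kappa$ and $c_\ell(Y_i)\le1-\kappa$ for every $\ell$. Let $A_i=C_i$ on this event, and $A_i=\emptyset$ otherwise. In both cases $A_i$ is disjoint from $Y_i$, their union is feasible, and $\one_{A_i}\in Q'(Y_i)$. Moreover,
\[
\EE f(A_i)\ge\EE f(C_i)-\eps\Delta\ge p^bf(O)-4\eps\Delta .
\]
Lemma~\ref{lem:walk} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:knapsack}]
Let $q=\lceil d/(\delta\eps)\rceil$. For every $K\in\cF$ with $|K|\le q$, form a residual instance as follows. Contract $K$ in every matroid, put $B'_\ell=B_\ell-c_\ell(K)$, and keep only the elements of
\[
E_K=\{u\notin K:\ c_\ell(u)\le\delta B'_\ell\text{ for all }\ell\}.
\]
Constraints with $B'_\ell=0$ are now vacuous, and the others can be scaled to budget $1$. The residual instance has small costs. Its objective $X\mapsto f(K\cup X)$ is submodular on its feasible sets and takes values in $[0,\Delta]$. Run the walk on it to get $S_K$, or put $S_K=\emptyset$ if $E_K$ is empty. Return the best of all the sets $K$ and $K\cup S_K$.

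Let $O$ be optimal, so that $f(O)=\Delta$. If $|O|\le q$, then $O$ is a candidate. Otherwise, order $O$ greedily by marginal gain, and let $K$ be its first $q$ elements. For $o\in O\setminus K$, the gain $f(o\mid K)$ is at most each of the first $q$ greedy gains. These sum to $f(K)-f(\emptyset)\le\Delta$, so $f(o\mid K)\le\Delta/q$.

Since $c_\ell(O\setminus K)\le B'_\ell$ for each $\ell$, at most $d/\delta$ elements of $O\setminus K$ lie outside $E_K$. By submodularity on $O$,
\[
f\big(K\cup(O\cap E_K)\big)\ge\Delta-\frac d\delta\cdot\frac\Delta q\ge(1-\eps)\Delta .
\]
The set $O\cap E_K$ is feasible in the residual instance. Lemma~\ref{lem:small} now gives $\EE f(K\cup S_K)\ge(\rho_b(a)-7\eps)\Delta$.
\end{proof}

Theorem~\ref{thm:informal} follows by taking a rational $a$ close to a maximizer in~\eqref{eq:rho} and rescaling $\eps$.

\section{Conclusions and future works}

Under a fixed number of matroids and knapsacks, constant-factor maximization needs nothing from the objective outside the feasible family. It also needs neither the product domain nor the pairwise monotonicity of $k$-submodular functions. For one matroid and a fixed number of knapsacks, the controlled walk achieves more than $99\%$ of the optimal ratio.

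The main open question is the exact ratio for one matroid. In particular, we do not know whether general matroids are strictly harder than partition matroids. It would also be useful to have a deterministic algorithm, and to know the optimal constant in front of $1/b$.

\appendix

\section{Proof of Lemma~\ref{lem:potential}: properties of the potential}\label{app:potential}

\paragraph{Marginals.}
Conditioning on whether $u$ is sampled gives $F_{Y+u}(x)-F_Y(x)=x\,\EE f(u\mid Y(x))$. Multiply by $w(x)/x$ and integrate.

\paragraph{Boundedness.}
By the formula for marginals, $|\varphi(u\mid Y)|\le\Delta\int_0^\tau w\le\Delta$. Now build $Y$ from $\emptyset$ one element at a time.

\paragraph{Estimation.}
Draw $x\in[0,\tau]$ with density $w/p$, and then draw $X=Y(x)$. For each $u\in U(Y)$, the quantity $p\,f(u\mid X)$ has mean $\varphi(u\mid Y)$ and absolute value at most $p\Delta$. One sample costs at most $n+1$ feasible queries for all $u$ together. Let $\widehat\varphi$ be the average of $N=\lceil n^2/\eps^2\rceil$ independent samples. Each coordinate has expected absolute error at most $p\Delta/\sqrt N$. The claim follows since $ap<1$.

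\paragraph{Comparison.}
All sets below are subsets of the feasible set $A\cup Y$. Apply submodularity, and then Lemma~\ref{lem:sample}(1) to the function $X\mapsto f(A\cup X)$ on subsets of $Y$:
\[
\sum_{u\in A}\EE f(u\mid Y(x))\ge\EE f(A\cup Y(x))-F_Y(x)\ge(1-x)f(A)-F_Y(x).
\]
Integration by parts gives $a\int_0^\tau(1-x)w(x)\,dx=(1-\tau)-p+\int_0^\tau w=1-\tau$. Hence
\begin{equation}\label{eq:up}
a\sum_{u\in A}\varphi(u\mid Y)\ge(1-\tau)f(A)-a\int_0^\tau w\,F_Y .
\end{equation}
By multilinearity, $F_Y'(x)=\sum_{y\in Y}\EE f\big(y\mid(Y-y)(x)\big)$. A second integration by parts gives
\begin{equation}\label{eq:down}
\sum_{y\in Y}\varphi(y\mid Y-y)=\int_0^\tau w\,F_Y'=F_Y(\tau)-p\,f(\emptyset)-a\int_0^\tau w\,F_Y .
\end{equation}
Subtract~\eqref{eq:down} from~\eqref{eq:up} and use $f(\emptyset)\ge0$. This is~\eqref{eq:compare}. \qed

\section{Hardness for a single matroid}

We use the hidden-partition method of~\cite{FMV,Von}, adapted to labels in~\cite{ITY}. As in~\cite{Chen}, the instance comes from a function of two variables with a one-sided cutoff. The function there is monotone, whereas ours is not.

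\begin{theorem}[Hardness for a single matroid]\label{thm:hard}
For every $\eps>0$ there is an integer $k$ with the following property. Let $\cF$ be the partition matroid on $[m]\times[k]$ that allows at most one pair for each $i\in[m]$. A randomized algorithm that achieves $\EE f(S)\ge(4^{-4/3}+\eps)f_{\max}$ for all nonnegative $\cF$-submodular $f$ makes $2^{\Omega(m)}$ value queries in the worst case. The implied constant depends on $\eps$.
\end{theorem}

\begin{proof}
Put $\alpha=4^{-4/3}$. On the triangle $D=\{(s,t)\in\R_{\ge0}^2:s+t\le1\}$, write $u=1-s$ and define $G$ by the following table.
\[
\renewcommand{\arraystretch}{1.45}
\begin{array}{c|c|c|c}
 & 2t\le u & u\le2t\le1 & 2t\ge1\\\hline
G & \frac{u-u^4}3+t\,\frac{4u^3-1}3 & (u-t)\frac{1+16t^3}3 & s+t-4st\\
G_s & \frac{4u^3-1}3-4tu^2 & -\frac{1+16t^3}3 & 1-4t\\
G_t & \frac{4u^3-1}3 & 16t^2(u-t)-\frac{1+16t^3}3 & 1-4s\\
G_{ss} & -4u(u-2t) & 0 & 0\\
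G_{st} & -4u^2 & -16t^2 & -4\\
G_{tt} & 0 & 32t(u-2t) & 0
\end{array}
\]
On the line $u=2t$, both adjacent columns give $(G,G_s,G_t)=\frac13(t+16t^4,\,-1-16t^3,\,32t^3-1)$. On the line $t=1/2$, both give $(\frac12-s,\,-1,\,1-4s)$. So $G$ is continuously differentiable. All listed second derivatives are nonpositive, so both first derivatives are nonincreasing in both variables.

The function $G$ is concave in $s$. It equals $t$ when $s=0$, and it equals $0$ or $1-4st\ge0$ when $s+t=1$. Hence $G\ge0$. Also $G\le s+t\le1$, because $G(0,0)=0$ and $\nabla G(0,0)=(1,1)$. On the edge $t=0$ we have $G_s=G_t$. There $g(s):=G(s,0)=(u-u^4)/3$ has maximum $\alpha$, attained at $u=4^{-1/3}$.

Let $k\ge5$ and $\theta=2/k$, and define on $D$
\[
H(s,t)=\begin{cases}g(s+t)&\text{if }t\le\theta,\\ G(s+\theta,\,t-\theta)&\text{if }t\ge\theta.\end{cases}
\]
Since $G_s=G_t$ on the edge $t=0$, the function $H$ is continuously differentiable. Its first derivatives are again nonincreasing in both variables. Moreover, $0\le H\le1$ and $H(0,1)=G(\theta,1-\theta)=(1-4/k)^2$.

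Choose $\sigma\in[k]^m$ uniformly, let $O=\{(i,\sigma_i):i\in[m]\}$, and put
\[
f_\sigma(X)=H\big(|X\setminus O|/m,\ |X\cap O|/m\big)\qquad(X\in\cF).
\]
A marginal gain is the integral of a first derivative of $H$ over a segment of length $1/m$. So gains diminish, and $f_\sigma$ is $\cF$-submodular. Its maximum is at least $(1-4/k)^2$.

For fixed $X\in\cF$, the count $|X\cap O|$ is binomial, with at most $m$ trials and success probability $1/k$. By Hoeffding's inequality, it exceeds $\theta m$ with probability at most $e^{-2m/k^2}$. Otherwise $f_\sigma(X)=g(|X|/m)\le\alpha$.

Suppose an algorithm makes at most $q$ queries. Fix its coins and run it on the function $X\mapsto g(|X|/m)$. This determines its queries and its output independently of $\sigma$. Except with probability $(q+1)e^{-2m/k^2}$, the function $f_\sigma$ has the same values on all these sets, and the run on $f_\sigma$ is identical. Averaging over $\sigma$ and the coins gives
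\[
(\alpha+\eps)(1-4/k)^2\le\EE f_\sigma(S)\le\alpha+(q+1)e^{-2m/k^2}.
\]
Take $k$ large enough that the left side is at least $\alpha+\eps/2$. Then $q+1\ge(\eps/2)\,e^{2m/k^2}$.
\end{proof}

\end{document}
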